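# Robustness Certificates for Implicit Neural Networks: State Transformations Nearly Match Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed monotone embeddings give deterministic robustness certificates for implicit neural networks, but these can be far more conservative than the true robustness. Randomized smoothing applies to every classifier, but its certificates hold only with high probability.

This paper studies how much a linear state transformation can strengthen the embedding. First, for every $\delta>0$, we convert any classifier on $\mathbb R^d$ given by a circuit into a contractive implicit network of polynomial size. Wherever the classifier returns one class with probability at least $2/3$ under Gaussian noise of level $\sigma$, a transformed embedding certifies that class at $\ell_\infty$-radius $\Omega(\sigma d^{-1/2-\delta})$. This is the radius of randomized smoothing up to a factor $O(d^\delta)$, and the certificate is computed by polynomially many linear programs. Second, we show that the network has to be changed. For networks with $n$ neurons and a weight matrix of spectral norm $\gamma\le1/2$, the worst-case dimension of a useful transformation is $\exp(\Theta(\gamma^4n))$, up to a factor $O(n)$.

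## 1 Introduction

An implicit neural network defines its hidden state by a fixed-point equation (Bai et al., 2019; El Ghaoui et al., 2021). Jafarpour et al. (2021) bound this state over a box of inputs with a monotone embedded network. The embedding is well posed when the weight matrix has weighted $\ell_\infty$-matrix measure less than one. Their experiments leave a large gap between certified and empirical robustness, and they pose two problems. One is to extend the method to networks that contract in the Euclidean norm, such as MON (Winston and Kolter, 2020) and LBEN (Revay et al., 2020). The other is to design state transformations that tighten the bounds.

Behind both lies a broader question: *if a small classifier is robust, how much of that robustness can a monotone embedding of polynomial size certify?* The natural benchmark is randomized smoothing. It turns tolerance to Gaussian noise of level $\sigma$ into an $\ell_\infty$-radius of order $\sigma/\sqrt d$ for any classifier (Cohen et al., 2019). Its proof compares probability measures and gives no enclosure of the hidden states. We show that propagating a polytope through one ReLU network achieves almost the same radius.

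### Related works

**State transformations.** Linear changes of coordinates (Abate and Coogan, 2021) and redundant coordinates (Shen and Scott, 2017; Harapanahalli and Coogan, 2024) tighten interval reachability bounds. With optimal bounds in the new coordinates, one obtains the template polyhedra of Sankaranarayanan et al. (2005). Ahmadi and Jungers (2016) show that polyhedral Lyapunov functions of switched systems can require arbitrarily many facets.

**Certifiable networks.** Interval-certified networks are universal approximators, through a construction exponential in $d$ (Baader et al., 2020). Exact interval certification is impossible in general (Mirman et al., 2021). Multi-neuron convex relaxations become exact after the network is augmented (Mao et al., 2024), but they use convex hulls with no polynomial bound on the number of facets.

**Smoothing and rounding.** Changing the noise distribution does not improve the exponent $1/2$ of smoothing (Blum et al., 2020; Yang et al., 2020). Levine and Feizi (2021) give deterministic smoothing for the $\ell_1$-norm, which implies an $\ell_\infty$-radius of order $\sigma/d$.

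Our construction borrows several ideas. Square roots of product densities come from spherical cubes (Kindler et al., 2008), and shared random points from correlated sampling (Holenstein, 2007). We also use random thresholds (Andoni et al., 2011), resampling along a tree (Lindsten et al., 2017), and expanders that restore a weak signal (Pippenger, 1985).

### Contributions

The main result is Theorem 4. It builds a network that evaluates a given classifier at polynomially many noisy copies of the input, most of which stay fixed under any one small perturbation. This stability has a proof consisting of linear inequalities, and their normals form the state transformation. To our knowledge, no earlier polynomial-size set-propagation certificate comes close to smoothing for arbitrary classifiers.

Theorem 5 treats a network that may not be changed. It gives upper and lower bounds on the dimension of the transformation, with exponents that match up to a constant. In particular, linear transformations of subexponential dimension cannot extend the method to all MON and LBEN models.

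## 2 Mathematical preliminaries

**Notation.** We write $[D]=\{1,\dots,D\}$ and $\operatorname{clip}(t)=\min(1,\max(0,t))$. A uniform average over a finite set is denoted by $\operatorname{avg}$. For $\eta\in\mathbb R^n_{>0}$,
$$\mu_{\infty,[\eta]^{-1}}(A)=\max_i\Big(A_{ii}+\sum_{j\ne i}\tfrac{\eta_j}{\eta_i}|A_{ij}|\Big).$$
Running times count operations on real numbers.

**The gap map.** For a nonnegative vector $g$, let
$$\operatorname{gap}(g)_i=\max\big(0,\;g_i-\max_{k\ne i}g_k\big),$$
where an empty maximum is zero. At most one entry is nonzero, and
$$\|\operatorname{gap}(g)-\operatorname{gap}(g')\|_1^2\le2\|g-g'\|_2^2.\tag{1}$$
Indeed, if both gap vectors are supported on one coordinate $i$, their distance is at most $|g_i-g_i'|+\max_{k\ne i}|g_k-g_k'|$. If they are nonzero at $i\ne k$ respectively, it is at most $(g_i-g_k)+(g'_k-g'_i)$. Either bound is at most the sum of two distinct entries of $|g-g'|$.

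**Expanders.** For every $\lambda>0$ there is $D$ with the following property (see Hoory et al., 2006). For every $M$, some $D$-regular undirected multigraph on $[M]$ satisfies
$$\operatorname{avg}_j\big(\operatorname{avg}_{l\sim j}a_l-\operatorname{avg}_la_l\big)^2\le\lambda^2\qquad\text{for all }a\in[0,1]^M.\tag{2}$$

**Shallow approximation.** A fixed Lipschitz function on $[0,1]^k$ can be approximated uniformly within $\zeta$ by one hidden layer of $\operatorname{poly}(1/\zeta)$ ReLU neurons. To see this, use Jackson's theorem to approximate it by a trigonometric polynomial, and interpolate each ridge term piecewise linearly. If the function takes values in $[0,1]$, a slight rescaling gives the approximant the same property.

## 3 Implicit neural networks

We consider well-posed networks
$$x=\mathsf N(x,u):=\Phi(Ax+Bu+b),\qquad y=Cx+c,$$
with state $x\in\mathbb R^n$ and input $u\in\mathbb R^d$. The map $\Phi$ acts coordinatewise and has slopes in $[0,1]$.

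**State transformations.** A *state transformation* is a matrix $H\in\mathbb R^{m\times n}$ for which every set $P_H(z)=\{x:Hx\le z\}$ is bounded. Given an input box $U$ and a nonempty $P_H(z)$, the *embedded map* is
$$\mathsf E_H(z)_k=\max\{(H\mathsf N(x,u))_k:\ x\in P_H(z),\ u\in U\}.\tag{3}$$
It is monotone in $z$. If $H$ stacks $I$ and $-I$ and the diagonal of $A$ vanishes, (3) is the embedded network of Jafarpour et al. (2021).

If $\mathsf E_H(z)\le z$, then $P_H(z)$ is *invariant*: $\mathsf N(P_H(z),U)\subseteq P_H(z)$. By Brouwer's theorem it contains the equilibrium of every $u\in U$. Thus class $\ell$ is certified on $U$ if all relative classifier variables $y_\ell-y_{\ell'}$, $\ell'\ne\ell$, are positive on $P_H(z)$.

**Local programs.** A *$k$-local program* starts with the inputs as its variables and runs in rounds. Each round consists of *blocks*. A block reads at most $k$ variables of earlier rounds and creates new variables through a ReLU network with one hidden layer.

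A *cut system* for $U$ consists of the inequalities defining $U$ and finitely many affine inequalities, called cuts, for each block. A cut may involve the outputs of its block and any variables of earlier rounds. It must hold whenever those earlier variables satisfy all earlier inequalities and the block's outputs are computed from them. The earlier variables need not come from a run of the program.

**Lemma 1 (From cuts to state transformations).** Fix $k$. A $k$-local program with $T$ rounds is realized by an implicit network of polynomial size with $\mu_{\infty,[\eta]^{-1}}(A)<1$ for some $\eta$. For every cut system there is a transformation $H$ of polynomial size, depending only on the program and the normals of the cuts, such that:

(i) iterating $\mathsf E_H$ reaches its unique fixed point $z^*$ in $2T+1$ steps, each computed by polynomially many linear programs;

(ii) the last layer of every point of $P_H(z^*)$ satisfies all cuts.

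*Proof.* Layer $0$ copies $u$. Layer $2t-1$ copies layer $2t-2$ with identity neurons and contains the hidden neurons of round $t$. Layer $2t$ is an affine image of layer $2t-1$ and holds all variables created so far. Weights $\eta$ that grow fast enough along the layers give the bound on the matrix measure.

Take $H$ block diagonal over the layers, with rows $\pm I$ in every layer. In layer $2t$, add the normals of the cuts of rounds $1,\dots,t$. In layer $2t-1$, add their pullbacks under the affine map to layer $2t$.

Regarding part (i), $P_H(z)$ is a product over the layers, and the new bounds of each layer depend only on the bounds of the preceding one. This gives uniqueness and convergence. Each row involves the ReLU neurons of at most one block. These divide $\mathbb R^k$ into $O(n^k)$ polyhedra, and on each of them (3) is a linear program.

Regarding part (ii), suppose that the polytope of layer $2t-2$ satisfies all earlier inequalities. By the definition of a cut system, each maximum (3) for a pullback row is at most the corresponding right-hand side. The same then holds in layer $2t$, and the claim follows by induction. ∎

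## 4 Robustness certificates via state transformations

We need two components. One combines $p$ weighted lists of samples, and the other draws a Gaussian sample for one coordinate.

**Selectors.** The numerical constants in the next lemma do not depend on $p$. This independence produces the exponent $1/2+\delta$.

**Lemma 2 (Selector).** For all $p,D$ there are $R\in\mathbb N$, $\theta_0>0$, and a list of $R$ Lipschitz maps
$$G:([0,1]^D)^p\to[0,1]^{[D]^p}$$
whose values have at most one nonzero entry. For all $v=(v_1,\dots,v_p)$ and $v'$, with averages taken over the list:

(i) $\operatorname{avg}\|G(v)-G(v')\|_1^2\le\frac{1024}{D}\sum_a\|v_a-v_a'\|_2^2$;

(ii) $\operatorname{avg}\sum_{i:\,i_a=l}G(v)_i^2\le\frac{1024}{D}v_{a,l}^2$ for all $a\in[p]$ and $l\in[D]$;

(iii) $G(v)_i>0$ implies $v_{a,i_a}\ge\theta_0$ for all $a$;

(iv) if $\|v_a\|_2^2\ge D/1024$ for all $a$, then $\operatorname{avg}\|G(v)\|_1^2\ge1/128$.

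*Proof.* Define
$$\kappa=\min\Big(1,\frac{32}{\sqrt D}\min_a\|v_a\|_2\Big),\qquad \xi=\kappa\bigotimes_{a=1}^p\frac{v_a}{\|v_a\|_2},$$
with $\xi=0$ if $\kappa=0$. Choose $L$ with $D^p4^{1-L}\le1/4$. For $i\in[D]^p$, take independent thresholds $\tau_i$ that equal $2^{-k}$ with probability $4^{-k}/2$ for $k\in[L]$, and $\infty$ otherwise. Put
$$g_i=\operatorname{clip}(\xi_i/\tau_i-1),\qquad G(v)=\operatorname{gap}(g).$$
The probabilities are rational, so this distribution is uniform on a finite list with repetitions.

Regarding part (i), let $c_a\in[0,1]$ be the cosine of the angle between $v_a$ and $v_a'$, chosen arbitrarily if either vanishes. Then
$$\begin{aligned}
\|\xi-\xi'\|_2^2&=(\kappa-\kappa')^2+2\kappa\kappa'\Big(1-\prod_ac_a\Big)\\
&\le\frac{1024}D\sum_a\Big[(\|v_a\|_2-\|v'_a\|_2)^2+2\|v_a\|_2\|v'_a\|_2(1-c_a)\Big]\\
&=\frac{1024}D\sum_a\|v_a-v_a'\|_2^2 .
\end{aligned}$$
In particular every $G$ is Lipschitz. When $\tau_i=2^{-k}$, the score $g_i$ has slope $2^k$ in $\xi_i$ on $[2^{-k},2^{1-k}]$ and slope zero elsewhere. These intervals do not overlap, so
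$$\mathbb E(g_i-g_i')^2\le\tfrac12(\xi_i-\xi_i')^2.\tag{4}$$
Now apply (1).

Regarding parts (ii) and (iii), we have
$$\sum_{i:\,i_a=l}\xi_i^2\le\frac{1024}Dv_{a,l}^2 .$$
Part (ii) follows from $G_i\le g_i$ and (4) with $\xi'=0$. If $G_i>0$, then $\xi_i>2^{-L}$, so we may take $\theta_0=2^{-L-5}$.

Regarding part (iv), we now have $\|\xi\|_2=1$. For every $i$, $\Pr[g_i>0]\le\frac23\xi_i^2$. If $\xi_i\ge2^{1-L}$, then $\Pr[g_i=1]\ge\xi_i^2/32$, and such indices carry at least $3/4$ of $\sum_i\xi_i^2$. By independence, one score equals $1$ and all others vanish with probability at least $\frac34\cdot\frac1{32}\cdot\frac13=\frac1{128}$. ∎

**Samplers.** Let $0<\sigma\le1$ and let $\psi$ be the density of $\mathcal N(0,\sigma^2)$. Draw a Poisson process $\{(\chi_\alpha,\tau_\alpha)\}$ of unit intensity on the region
$$0<\tau<\max_{t\in[0,1]}\psi(\chi-t),$$
whose area is at most $2/\sigma$. For $t\in[0,1]$, set
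$$g_\alpha(t)=\operatorname{clip}\Big(\log\frac{\psi(\chi_\alpha-t)}{\tau_\alpha}\Big),\qquad G(t)=\operatorname{gap}(g(t)).$$
The *weight* is $\|G(t)\|_1$. If $G(t)_\alpha>0$, the *sample* is $\chi_\alpha$.

**Lemma 3 (Sampler).** For every $t\in[0,1]$:

(i) the weight equals $1$ with probability at least $e^{-2}$;

(ii) given the weight, if it is positive, the sample has law $\mathcal N(t,\sigma^2)$;

(iii) $\mathbb E\sup\|G(t')-G(t)\|_1^2\le4\epsilon^2/\sigma^2$, where the supremum is over $t'\in[0,1]$ with $|t'-t|\le\epsilon$.

*Proof.* The ratios $\tau_\alpha/\psi(\chi_\alpha-t)$ that are less than one form a unit Poisson process on $(0,1)$. The $\chi_\alpha$ are independent $\mathcal N(t,\sigma^2)$ marks, and the scores depend only on the ratios. This gives (ii). With probability $e^{-2}$ there is exactly one such ratio and it is at most $1/e$, which gives (i).

Regarding part (iii), for every $t'$,
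$$\mathbb E\sum_\alpha\dot g_\alpha(t')^2\le\int\frac{(\chi-t')^2}{\sigma^4}\psi(\chi-t')\,d\chi=\sigma^{-2}.$$
By Cauchy–Schwarz, $\sup|g_\alpha(t')-g_\alpha(t)|^2$ is at most $\epsilon$ times the integral of $\dot g_\alpha^2$ over an interval of length at most $2\epsilon$. Sum over $\alpha$ and apply (1). ∎

**The main result.** A classifier $f$ on $\mathbb R^d$ has *size $n_f$ and depth $T_f$* if it is computed as follows. Each coordinate is encoded in bits by a measurable quantizer. A Boolean circuit of fan-in two, with $n_f$ nodes and depth $T_f$, then computes the indicator of each class. Every network evaluated in finite precision and polynomial time has polynomial size in this sense.

**Theorem 4 (Mixed monotone certificates for smoothed classifiers).** For every $\delta\in(0,1)$ there are $\beta,K>0$ with the following property. Let $d\ge2$, let $f$ have size $n_f$ and depth $T_f$, let $0<\sigma\le1$, and put
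$$\epsilon=\beta\sigma d^{-1/2-\delta}.$$
There is an implicit network with at most $(dn_f/\sigma)^K$ ReLU and identity neurons, one output per class, and $\mu_{\infty,[\eta]^{-1}}(A)<1$ for some $\eta$. For every $u\in[0,1]^d$ it has a state transformation $H$ with at most $(dn_f/\sigma)^K$ rows such that, for the box $U=\{v\in[0,1]^d:\|v-u\|_\infty\le\epsilon\}$:

(i) $H$ is computable in polynomial time, and iterating $\mathsf E_H$ reaches its unique fixed point $z^*$ in at most $K(\log d+T_f)$ steps, each computed by polynomially many linear programs;

(ii) if $\Pr_{Z\sim\mathcal N(0,I)}[f(u+\sigma Z)=\ell]\ge2/3$, then $P_H(z^*)$ certifies class $\ell$ on $U$.

*Proof.* Let $p=\lceil10^{2/\delta}\rceil$, and choose $D$ so that (2) holds with $\lambda=1/(500\sqrt p)$. Take $R$ and $\theta_0$ from Lemma 2, and let $\theta=\min(\theta_0,10^{-5})$. These constants depend only on $\delta$. Let $h=\lceil\log_pd\rceil$ and $\zeta=\beta^2d^{-1-2\delta}$, where $\beta\le1/10$ is chosen in Step 4.

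*Step 1: the ideal computation.* Take a complete $p$-ary tree of height $h$, with $d$ of its leaves assigned to the input coordinates. Each node has *slots*, and each slot $j$ has a weight $\omega_j\in[0,1]$.

A leaf has $M_0=\lceil30\log(2d)\rceil$ slots. For an assigned leaf, these are independent samplers applied to its coordinate. The slots of the other leaves have constant weight $1$ and an empty sample.

Place an expander (2) on the slots of each node, and call its neighborhoods *groups*. Suppose that the children of a node have $M$ slots each. The node then has $M$ selectors, and the $k$th reads the weights of the $k$th group of every child. Each of its $R$ maps $G$ defines a slot of weight $\|G(v)\|_1$. If $G(v)_i>0$, this slot *points to* member $i_a$ of the group from child $a$, for every $a$. Its sample is the concatenation of the samples it points to. The root has $M_0R^h$ slots, which is polynomial in $d$.

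Fix a nominal input $u^\circ$, and mark ideal values at $u^\circ$ by a circle. Call slot $j$ *active* if $\omega_j^\circ\ge\theta$. By Lemma 2(iii), active slots point only to active slots. All weights and pointers are functions of the leaf weights. Lemma 3(ii) therefore gives:

> (a) Given the leaf weights at $u^\circ$, the sample of each active root slot has law $\mathcal N(u^\circ,\sigma^2I)$.

Call a node *healthy* if $\operatorname{avg}_j(\omega_j^\circ)^2\ge1/256$. By Lemma 3(i) and Hoeffding's inequality, all leaves are healthy with probability at least $1/2$. In a healthy node, (2) shows that the fraction of groups with mean squared weight below $1/1024$ is at most $(1024\lambda/3)^2\le1/(2p)$. So if all children of a node are healthy, Lemma 2(iv) applies to at least half of its selectors, and the node is healthy too. Hence:

> (b) At the root, $\mathbb E\operatorname{avg}_j\omega_j^\circ\ge1/512$.

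*Step 2: the program.* Each sampler and each selector becomes a block. For each of its slots it outputs variables $w_j\in[0,1]$ and $q_j$ with
$$|w_j-\omega_j|\le\zeta,\qquad|q_j-\omega_j^2-4\zeta|\le\zeta.\tag{5}$$
Selectors read the variables $w$ of their children. Here and below, $\omega_j$ and $G$ without a circle are evaluated at the values that the block actually reads.

A selector also outputs *flags* $\pi_j\in[0,1]^{[D]^p}$, within $\ell_1$-distance $\zeta$ of $\operatorname{clip}(2G/\theta)$. By Section 2, selector blocks have polynomial size.

A sampler also outputs *bits*. These are continuous piecewise linear functions with values in $[0,1]$ that equal the bits of its quantized sample wherever $\omega_j\ge\theta/2$. Each score $g_\alpha$ is unimodal, so by (1) the curve $G(t)$ has $\ell_1$-length at most three times the number of Poisson points. The sample can change only where the weight vanishes. Hence the size of a sampler block is polynomial in $n_f$, $1/\zeta$ and the number of points.

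The remaining blocks compute $\min$ or $\max$ of two variables, or $1-t$, exactly.

- A bit of an internal slot $j$ that belongs to child $a$ is $\max_i\min(\pi_{j,i},t_{i_a})$, where $t_{i_a}$ is the corresponding bit of member $i_a$ of the group.
- Each root slot runs the circuit of $f$ on its bits, with $\min$, $\max$ and $1-t$ as gates. This gives class indicators $t_{j,\ell}$.
- Each root slot casts the votes $o_{j,\ell}=\min(w_j,t_{j,\ell})$.

We take $J$ independent copies of this program, with $J$ chosen in Step 5. The output $y_\ell$ is the average of $o_{j,\ell}$ over all root slots of all copies. The program is $pD$-local and has $O(\log d+T_f)$ rounds.

*Step 3: the cuts.* Suppose that $\|u-u^\circ\|_\infty\le\epsilon$, and consider one copy. Let $\operatorname{sq}$ be a convex piecewise linear function with $O(1/\zeta)$ pieces and $t^2\le\operatorname{sq}(t)\le t^2+\zeta$ on $[0,1]$.

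The first cuts say that all variables other than the $q_j$ lie in $[0,1]$, and that $q_j\ge\operatorname{sq}(w_j)$. The latter is valid by (5). Define the affine function
$$\Delta_j=q_j-2\omega_j^\circ w_j+(\omega_j^\circ)^2 .$$
These cuts imply
$$\Delta_j\ge(w_j-\omega_j^\circ)^2.\tag{6}$$
Conversely, when $w_j$ and $q_j$ are computed by their block, (5) gives
$$\Delta_j\le(\omega_j-\omega_j^\circ)^2+7\zeta.\tag{7}$$

For a leaf slot on coordinate $i$, let $\rho_j$ be the supremum of $\|G(t)-G(u_i^\circ)\|_1$ over $t\in[0,1]$ with $|t-u_i^\circ|\le2\epsilon$. On unassigned leaves let $\rho_j=0$. Let $S_j$ be the constant $1$ if $j$ is active and $\rho_j>\omega_j^\circ/2$, and $0$ otherwise. By (7) we may add the cut
$$\Delta_j+(\omega_j^\circ)^2S_j\le5\rho_j^2+7\zeta.\tag{8}$$

For an active internal slot $j$, let $i^\circ$ index the nonzero entry of $G(v^\circ)$, and let $j_1,\dots,j_p$ be the slots it points to at $u^\circ$. Define the affine functions
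$$\Pi_j=1-\pi_{j,i^\circ}+\sum_{i\ne i^\circ}\pi_{j,i},\qquad S_j=\Pi_j+\sum_{a=1}^pS_{j_a}.$$
For inactive slots put $\Pi_j=S_j=0$. All these functions are nonnegative under the first cuts.

Write $e_j=\|G(v)-G(v^\circ)\|_1$, and let $j$ be active. If $e_j\le\omega_j^\circ/2$, then $G(v)_{i^\circ}\ge\theta/2$ and the other entries vanish, so $\Pi_j\le\zeta$. Otherwise $\Pi_j\le2+\zeta$. Thus $(\omega_j^\circ)^2\Pi_j\le8e_j^2+\zeta$ for every slot. Also $|\omega_j-\omega_j^\circ|\le e_j$. Combining these bounds with (7), Lemma 2(i) and (6) gives a valid cut for each selector:
$$\operatorname{avg}_j\big[\Delta_j+(\omega_j^\circ)^2\Pi_j\big]\le\frac{9216}{D}\sum_l\Delta_l+8\zeta.\tag{9}$$
Here $j$ ranges over its $R$ outputs, and $l$ over its $pD$ inputs with multiplicity.

Next, let $t$ be a bit of an active slot $j$, an intermediate variable in the computation of such a bit, or a gate of its copy of $f$. We add
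$$-S_j\le t-t^\circ\le S_j.\tag{10}$$
For a leaf, either $S_j=1$ or its bits are constant on $U$ and equal to their nominal values. For a term $\min(\pi_{j,i},t_{i_a})$ with $i\ne i^\circ$, the nominal value is $0$ and the term lies in $[0,\pi_{j,i}]\subseteq[0,S_j]$. In every other case all arguments are within $S_j$ of their nominal values, and $\min$, $\max$ and $1-t$ are $1$-Lipschitz in the $\ell_\infty$-norm. So (10) is val, however deep the circuit is.

Finally, add $o_{j,\ell}\le w_j$ and $o_{j,\ell}\le t_{j,\ell}$. If $j$ is active and $f$ assigns class $\ell$ to its nominal sample, also add $o_{j,\ell}\ge w_j-S_j$. This is valid by (10).

The normals of all cuts are obtained from one ideal evaluation at $u^\circ$.

*Step 4: consequences of the cuts.* Consider any point that satisfies all cuts. For a node $\nu$, let
$$V_\nu=\operatorname{avg}_{j\in\nu}\big[\Delta_j+(\omega_j^\circ)^2S_j\big].$$
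For each selector, Lemma 2(ii) at $v^\circ$ gives
$$\operatorname{avg}_j(\omega_j^\circ)^2(S_j-\Pi_j)\le\frac{1024}D\sum_l(\omega_l^\circ)^2S_l .$$
Add (9) and average over the selectors of $\nu$. Each slot of a child occurs exactly $D$ times in that child's groups, so
$$V_\nu\le10^4\sum_{\nu'\text{ child of }\nu}V_{\nu'}+8\zeta .$$
The tree has at most $2p^h$ nodes. With (8), this yields
$$V_{\rm root}\le V^*:=10^{4h}\Big(5\sum_{\text{leaves}}\operatorname{avg}_j\rho_j^2+16p^h\zeta\Big).$$
We have $10^{4h}\le10^4d^{2\delta}$ and $p^h\le pd$. Lemma 3(iii) gives $\mathbb E\rho_j^2\le16\epsilon^2/\sigma^2$. Therefore
$$\mathbb EV^*\le10^4(80+16p)\beta^2 .$$
Choose $\beta$ so that the right side is at most $\theta^3$.

*Step 5: the vote.* Suppose that $\Pr[f(u^\circ+\sigma Z)=\ell]\ge3/5$. For a root slot, let $s_j=1$ if it is active and its nominal sample has class $\ell$. Let $s_j=-1$ otherwise. For $\ell'\ne\ell$, the cuts give
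$$o_{j,\ell}-o_{j,\ell'}\ge s_jw_j-2S_j .$$
By (6), $\operatorname{avg}|w_j-\omega_j^\circ|\le\sqrt{V^*}$. Since $S_j$ vanishes on inactive slots, $\operatorname{avg}S_j\le V^*/\theta^2$. Thus
$$\operatorname{avg}_j(o_{j,\ell}-o_{j,\ell'})\ge Y:=\max\Big(-1,\ \operatorname{avg}_js_j\omega_j^\circ-\sqrt{V^*}-\frac{2V^*}{\theta^2}\Big).$$
The number $Y\in[-1,1]$ depends only on $u^\circ$ and the Poisson processes of this copy. By (a), each active slot has $\mathbb E[s_j\mid\text{leaf weights}]\ge1/5$. With (b) and Jensen's inequality,
$$\mathbb EY\ge\frac1{2560}-2\theta-\theta^{3/2}-2\theta>\frac1{3000}.$$

Fix a grid of at most $(2/\epsilon)^d$ points that is $\epsilon$-dense in $[0,1]^d$ for the $\ell_\infty$-norm. Choose $J=O(d\log(2/\epsilon))$ large enough. By Hoeffding's inequality and a union bound, with probability at least $0.9$, the average of $Y$ over the copies is positive at every grid point where some class has probability at least $3/5$. By Markov's inequality, with probability at least $0.9$ there are at most $20JdM_0/\sigma$ Poisson points in total. Fix a realization with both properties.

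Given $u$, take a nearest grid point $u^\circ$ and the cuts of Step 3. The program and cut system have polynomial size, so Lemma 1 gives the size bounds and part (i).

Regarding part (ii), the Gaussians centered at $u$ and $u^\circ$ have total variation distance at most
$$\frac{\|u-u^\circ\|_2}{2\sigma}\le\frac\beta2\le\frac1{20}.$$
So class $\ell$ has probability at least $3/5$ at $u^\circ$. Hence $y_\ell-y_{\ell'}>0$ at every point satisfying the cuts, and Lemma 1(ii) completes the proof. ∎

**Remark.**

(i) Suppose that $f$ is constant on the $\ell_\infty$-ball of radius $r\le1$ around $u$. Then the hypothesis of part (ii) holds with $\sigma=r/\sqrt{2\log(6d)}$. Applying the theorem with $\delta/2$, a true radius $r$ yields a certified radius $\Omega(rd^{-1/2-\delta})$.

(ii) Randomness is used only to choose the weights. A bad draw can cause the verifier to abstain, but cannot cause a false certificate.

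(iii) As in randomized smoothing, the certificate concerns the new classifier. The transformation depends on the nominal input. The exponent $K$ is enormous, so the result is one of polynomial complexity and not a practical architecture.

## 5 Theoretical comparisons

**Method 1: Rounding and boxes.** One can make a classifier box-certifiable by voting over several roundings of the input, provided that some of them are constant on the whole input box. Volume arguments limit such schemes, for cells of diameter $r$ and polynomially many voters, to radius $O(r\log d/d)$; compare Vander Woude et al. (2023). Theorem 4 does not require any sample to be constant on the box. The cuts (9) bound how many samples change at once. We do not prove a lower bound for all box-certified networks.

**Method 2: Randomized smoothing.** At class probability $2/3$, Cohen et al. (2019) certify an $\ell_\infty$-radius of about $0.43\sigma/\sqrt d$. With $\operatorname{poly}(d)$ samples, their radius is always $O(\sigma\sqrt{\log d/d})$. Theorem 4 therefore loses only an arbitrarily small power of $d$.

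**Method 3: Transforming a given network.** One might hope to keep the network and search only for $H$. We examine this under the condition $\|A\|_2\le\gamma<1$, which implies the MON and LBEN well-posedness conditions.

**Theorem 5 (Dimension of transformations for Euclidean contractions).** There is an absolute constant $c>0$ such that the following statements hold for $0<\gamma\le1/2$.

(i) Every network with $n$ neurons and $\|A\|_2\le\gamma$ has a state transformation $H$ with at most $2n\cdot18^{\lceil4\gamma^4n\rceil}$ rows such that $\mathsf N(\cdot,u)$ contracts in the norm $\|Hx\|_\infty$. Every input box has a nonempty invariant polytope $P_H(z)$.

(ii) If $n=3k$ and $k\ge4$ is a power of two, there is a network of $n$ ReLU and identity neurons with $\|A\|_2=\gamma$ and the following property. For every $\epsilon>0$, every nonempty bounded polytope invariant for $U=[-\epsilon,\epsilon]^k$ requires at least $c\exp(c\gamma^4n)$ defining inequalities.

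(iii) The same lower bound holds for the unit ball of every polyhedral norm whose matrix measure satisfies $\mu(\partial\mathsf N/\partial x)\le1$ for that network, wherever the Jacobian exists.

*Proof.* Regarding part (i), split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k=\lceil4\gamma^4n\rceil$. In each block, take a $1/4$-net of the unit sphere with at most $9^k$ points and close it under sign changes. Let $|x|_*$ be the largest inner product of $x$ with these vectors. This norm is monotone in the absolute values of the coordinates, and
$$|x|_*\le\|x\|_2\le\Lambda|x|_*,\qquad\Lambda=\tfrac43\sqrt{\lceil n/k\rceil}.$$
Put $\varrho=\gamma\sqrt\Lambda$. Then $\varrho^4\le\frac{16}9(\frac14+\gamma^4)<1$. Let $H$ list the linear forms defining
$$\|x\|_H=\max\big(|x|_*,\ |Ax|_*/\varrho\big).$$
The map $\mathsf N$ sends a state difference $x$ to $\Theta Ax$, where $\Theta$ is diagonal with entries in $[0,1]$. We have
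$$|\Theta Ax|_*\le|Ax|_*\le\varrho\|x\|_H,\qquad \frac{|A\Theta Ax|_*}{\varrho}\le\frac{\gamma^2\Lambda}{\varrho}|x|_*\le\varrho\|x\|_H .$$
This proves contraction. All sufficiently large balls in this norm are then invariant.

Regarding part (ii), we use the theorem of Kashin (1977). It gives a subspace of $\mathbb R^{2k}$ of dimension at least $3k/2$ on which $\|v\|_1\ge c_0\sqrt k\|v\|_2$, for an absolute $c_0>0$. This contains a $k$-dimensional subspace whose vectors sum to zero on each half of the coordinates. Let $W^{\mathsf T}$ be an isometry from $\mathbb R^k$ onto the latter.

Let $Q$ be the symmetric orthogonal Walsh–Hadamard matrix, and let $Vs=(s,Qs)/\sqrt2$. The network has state $(s,w)$ and
$$\mathsf N((s,w),u)=\big(\gamma Ww+u,\ \operatorname{ReLU}(\gamma Vs)\big).$$
Its weight matrix has norm $\gamma$.

Let $P$ be an invariant polytope defined by $m$ inequalities. It contains the equilibrium $0$, and hence $U\times\{0\}$. The slice $P_0=\{s:(s,0)\in P\}$ is therefore a bounded neighborhood of $0$. Applying $\mathsf N(\cdot,0)$ twice shows that $P_0$ is invariant under
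$$F(s)=\gamma^2W\operatorname{ReLU}(Vs).$$
Let $\langle a,s\rangle\le r$, with $\|a\|_2=1$, define the facet of $P_0$ whose hyperplane is nearest to $0$.

On one half of $W^{\mathsf T}a$, the positive entries sum to at least $c_0\sqrt k/4$. Let $\xi\in\mathbb R^k$ have independent uniform signs at those entries and zeros elsewhere. For $t>0$, take $s=t\xi$ if this is the first half, and $s=tQ\xi$ otherwise.

The chosen half of $Vs$ is $t\xi/\sqrt2$. The other half has identically distributed coordinates, so it contributes zero to $\mathbb E\langle a,F(s)\rangle$. With $c_1=c_0/(8\sqrt2)$, we obtain
$$\mathbb E\langle a,F(s)\rangle\ge c_1\gamma^2t\sqrt k .$$
On the other hand, $\langle a,F(s)\rangle$ is at most $r$ when $s\in P_0$, and is always at most $\gamma^2t\sqrt k$. Hoeffding's inequality gives
$$\Pr[s\notin P_0]\le m\exp(-r^2/(2t^2)).$$
Choosing $t$ with $c_1\gamma^2t\sqrt k=2r$ now yields
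$$m\ge\frac{c_1}2\exp\Big(\frac{c_1^2\gamma^4k}{8}\Big).$$

Regarding part (iii), write the Jacobian as $A_1+\Theta A_2$, where $A_1$ contains the block $\gamma W$ and $A_2$ contains the block $\gamma V$. If $M^2=0$ and $\mu(M)\le b$ with $b>0$, then $\|I+M/b\|=\|e^{M/b}\|\le e$, and so $\|M\|\le4b$.

The value $\Theta=0$ occurs, because $s=-\mathbf 1-\sqrt k\,e_1$ satisfies $Qs=s<0$. Hence $\|A_1\|\le4$. Subadditivity gives $\mu(\Theta A_2)\le5$ for every occurring $\Theta$, so $\|\Theta A_2\|\le20$.

The unit ball is therefore invariant under $\mathsf N(\cdot,0)/24$, which is the same map with $\gamma/24$ in place of $\gamma$. Since the unit ball is a neighborhood of $0$, the argument for part (ii) applies. ∎

Part (iii) covers contraction of the averaged iterations for every step size, and of the continuous-time dynamics. Transformations of polynomial dimension thus handle all networks with $\|A\|_2\le\gamma$ precisely when $\gamma=O((\log n/n)^{1/4})$.

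## 6 Conclusions

When the network and the transformation are designed together, mixed monotone certificates of polynomial size reach the radius of randomized smoothing up to a factor $O(d^\delta)$, for every efficiently computable classifier. When the network is fixed, even a Euclidean contraction can require exponentially many coordinates. Open problems include (i) removing the factor $d^\delta$ and reducing the size to a practical level, and (ii) deciding whether Theorem 4 holds with a transformation that does not depend on the nominal input.
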